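# A characterization of the admissible metrics for inexact proximal point algorithms in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sequences of symmetric positive definite matrices can be used in the variable metric hybrid inexact proximal point method of Parente, Lotito, and Solodov. For solvable maximal monotone inclusions in $\mathbb R^n$, we prove global convergence under two conditions. First, the matrices divided by their traces are a square-summable perturbation of a sequence of bounded variation with a positive definite limit. Second, the traces are not square summable. This is strictly weaker than the customary eigenvalue bounds combined with summable changes of the metric. For $n\ge3$, both conditions are also necessary if convergence is to hold for all solvable inclusions and all proximal parameters bounded away from zero, even for exact steps and smooth operators. Under a Lipschitzian error bound, and with effective stepsizes bounded away from zero, the rate is linear. We apply the criterion to metrics obtained by averaging independent samples.

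**Key words.** proximal point methods, variable metric, maximal monotone operators, relative errors, necessary and sufficient conditions

**AMS subject classifications.** 90C30, 90C33, 47H05

## 1. Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. We are concerned with the inclusion

$$0\in T(z), \tag{1.1}$$

whose solution set is denoted by $S$. The variable metric form of the proximal point method [11] uses parameters $c_k\ge c>0$ and symmetric positive definite matrices $M_k$ to compute

$$z^{k+1}=(I+c_kM_kT)^{-1}z^k. \tag{1.2}$$

Parente, Lotito, and Solodov [10] combined (1.2) with the relative error rules of Solodov and Svaiter [13]. Their method, recalled in section 3, converges to a point of $S\neq\emptyset$ provided that

$$0\prec\lambda_lI\preceq M_k\preceq\lambda_uI,\qquad \frac{1}{1+\eta_k}M_k\preceq M_{k+1},\qquad \eta_k\ge0,\quad\sum_k\eta_k<\infty; \tag{1.3}$$

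see [10, Theorem 4.2].

Summable changes of the metric have remained the standard hypothesis. Combettes and Vũ [5] use (1.3) in Hilbert spaces. Two-sided versions underlie the complexity bounds of Gonçalves, Alves, and Melo [6] and the rate analysis of Rockafellar [12]. Other works enlarge the class of matrices to semidefinite [8, 9] or asymmetric [3, 4] ones, which we do not consider. To our knowledge, the sequences $\{M_k\}$ for which the convergence theorem of [10] is true have not been identified.

We identify them for $n\ge 3$. Write

$$\mu_k=\operatorname{tr}M_k,\qquad \bar M_k=M_k/\mu_k .$$

Our first condition is that there exist symmetric matrices $B_k$ with

$$\sum_k\|B_{k+1}-B_k\|<\infty,\qquad \sum_k\|\bar M_k-B_k\|^2<\infty,\qquad \lim_k B_k\succ0. \tag{1.4}$$

The second is

$$\sum_k\mu_k^2=\infty. \tag{1.5}$$

These conditions follow from (1.3) and can replace it in every dimension, for all tolerances and relaxation parameters allowed in [10] (Theorem 4.2). They admit, for example, any sequence with $\|M_k-M\|=O(k^{-a})$, where $M\succ0$ and $a>1/2$. They also admit the sample averages of section 6, which almost surely violate (1.3).

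The main work lies in the converse (Theorem 5.7). If $n\ge3$ and $\{M_k\}$ is *any* sequence violating (1.4), then (1.2) has an unbounded trajectory for some smooth monotone operator with a zero and some $c_k\ge c$. If (1.5) fails, a linear operator already prevents convergence to a solution. The converse concerns guarantees that hold, as in [10], for all $T$ and all $c_k\ge c$. Our construction uses unbounded parameters $c_k$. We do not claim that (1.4) is necessary when these parameters are bounded above, or when $n=2$.

Several ingredients come from earlier work. Han and He [7] showed, for a fixed metric, that square-summable relative errors can be absorbed by the decrease of the squared distance to a solution. Proposition 4.1 applies this mechanism to perturbations of the metric. For multiples of the identity, (1.5) is the stepsize condition of Brézis and Lions [1]. The converse uses a shadowing argument of a kind familiar in dynamical systems, and a value function analogous to the available storage of Willems [14]. Its key step, Lemma 5.4, extracts the decomposition in (1.4) from that value function.

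As for notation, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\mathcal M^n_{++}$ for the symmetric positive definite $n\times n$ matrices and $\|z\|_M^2=\langle Mz,z\rangle$. The enlargement $T^\varepsilon$ of [2] is defined as follows: $v\in T^\varepsilon(z)$ if $\langle v-w,z-y\rangle\ge-\varepsilon$ whenever $w\in T(y)$.

## 2. Square-summable perturbations of sequences of bounded variation

**Definition 2.1.** *A sequence $\{X_k\}$ in a finite-dimensional normed space belongs to the class $\mathcal V$ if $X_k=B_k+E_k$, where $\sum_k\|B_{k+1}-B_k\|<\infty$ and $\sum_k\|E_k\|^2<\infty$.*

Every sequence in $\mathcal V$ converges. Membership can be checked coordinatewise and does not depend on finitely many terms. Condition (1.4) says that $\{\bar M_k\}$ belongs to $\mathcal V$ and has a positive definite limit.

**Lemma 2.2.** *If $\{X_k\}\in\mathcal V$ and $F$ is Lipschitz near $\lim_kX_k$, then $\{F(X_k)\}\in\mathcal V$.*

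*Proof.* The sequences $\{X_k\}$ and $\{B_k\}$ have the same limit. Hence, for some $L$ and all large $k$, we have $\|F(B_{k+1})-F(B_k)\|\le L\|B_{k+1}-B_k\|$ and $\|F(X_k)-F(B_k)\|\le L\|E_k\|$. ∎

**Lemma 2.3.** *Under (1.3), the sequence $\{M_k\}$ has bounded variation and satisfies (1.4) and (1.5).*

*Proof.* The numbers $P_k=\prod_{i<k}(1+\eta_i)\ge1$ increase to a finite limit. The matrices $P_kM_k$ are bounded and nondecreasing. The norm of each of their increments is at most its trace, so they have bounded variation. Hence so does $\{M_k\}$, and its limit is at least $\lambda_lI$. Lemma 2.2 with $F(X)=X/\operatorname{tr}X$ gives (1.4), while $\mu_k\ge\lambda_l$ gives (1.5). ∎

The next test is useful for showing that a sequence is not in $\mathcal V$.

**Lemma 2.4.** *Let $\{X_k\}\in\mathcal V$ be real. For each $j$, let $I_j,I_j'$ be adjacent intervals of $\ell_j$ integers each, all these intervals being disjoint. If $h_j$ is the difference between the means of $X_k$ over $I_j'$ and over $I_j$, then*

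$$\sum_j\min\{|h_j|,\ell_jh_j^2\}<\infty.$$

*Proof.* Let $v_j$ be the variation of $\{B_k\}$ on $I_j\cup I_j'$, and let $e_j^2$ be the sum of $E_k^2$ over this set. Then $|h_j|\le v_j+e_j\sqrt{2/\ell_j}$. Thus $|h_j|\le2v_j$ or $\ell_jh_j^2\le8e_j^2$, and both bounds are summable. ∎

*Example 2.5.* Let $n\ge2$, $a>0$, and
$$M_k=I+(-1)^k(k+2)^{-a}\operatorname{diag}(1,-1,0,\dots,0).$$
By Lemma 2.3, condition (1.3) fails for $a\le1$. Condition (1.4) holds for $a>1/2$, with $B_k=I/n$. It fails for $a\le1/2$, by Lemma 2.4 with $\ell_j=1$.

## 3. The algorithm

We state the method of [10] with its eigenvalue restrictions removed.

**Algorithm 3.1.** Fix $z^0\in\mathbb R^n$, $c>0$, and $\bar\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, proceed as follows.

*Inexact proximal step.* Select $c_k\ge c$, $M_k\in\mathcal M^n_{++}$, and $\sigma_k\in[0,\bar\sigma)$. Compute $\hat z^k$, $\varepsilon_k\ge0$, and $\hat v^k\in T^{\varepsilon_k}(\hat z^k)$ so that $\delta^k=c_kM_k\hat v^k+\hat z^k-z^k$ satisfies

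$$\|\delta^k\|^2_{M_k^{-1}}+2c_k\varepsilon_k\le\sigma_k^2\left(\|c_kM_k\hat v^k\|^2_{M_k^{-1}}+\|\hat z^k-z^k\|^2_{M_k^{-1}}\right). \tag{3.1}$$

*Update.* Stop if $\hat z^k=z^k$. Otherwise, with $\tau_k\in[1-\theta,1+\theta]$, let

$$z^{k+1}=z^k-\tau_ka_kM_k\hat v^k,\qquad a_k=\frac{\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k}{\langle M_k\hat v^k,\hat v^k\rangle}.$$

The choice $\sigma_k=0$, $\tau_k=1$ gives (1.2). We use the abbreviations

$$A_k=\bar M_k^{-1}\succeq I,\qquad \|\cdot\|_k=\|\cdot\|_{A_k},\qquad \gamma_k=c_k\mu_k,\qquad s^k=z^{k+1}-z^k,$$

$$p_k=\|c_kM_k\hat v^k\|_k,\qquad q_k=\|\hat z^k-z^k\|_k,\qquad \nu=\frac{1-\theta}{1+\theta},\qquad \Gamma=\frac{2}{(1-\theta)(1-\bar\sigma^2)}.$$

We call $\gamma_k$ the effective stepsize. The following estimates are essentially those of [10, Lemmas 2.2, 2.3, and 4.3]. We prove them to make clear that they need no eigenvalue bounds.

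**Lemma 3.2.** *If Algorithm 3.1 stops at iteration $k$, then $z^k\in S$. Otherwise $\hat v^k\neq0$ and, with $x^k=(I+c_kM_kT)^{-1}z^k$,*

$$\|z^{k+1}-z^*\|_k^2\le\|z^k-z^*\|_k^2-\nu\|s^k\|_k^2\qquad\text{for all }z^*\in S, \tag{3.2}$$

$$\max\{p_k,q_k\}\le\Gamma\|s^k\|_k,\qquad \varepsilon_k\le\langle\hat v^k,z^k-\hat z^k\rangle, \tag{3.3}$$

$$\|\hat z^k-x^k\|_k\le2\sigma_k\Gamma\|s^k\|_k. \tag{3.4}$$

*Proof.* Put $h_k=\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k$. After multiplication by $\mu_k$, the left-hand side of (3.1) becomes $p_k^2+q_k^2-2\gamma_kh_k$. Therefore

$$(1-\sigma_k^2)(p_k^2+q_k^2)\le2\gamma_kh_k\le p_k^2+q_k^2. \tag{3.5}$$

If $q_k=0$, this forces $\hat v^k=0$ and $\varepsilon_k=0$, so $z^k\in S$ by maximality. If $q_k>0$, then $h_k>0$ and $\hat v^k\ne0$. In that case

$$\|s^k\|_k=\frac{\tau_k\gamma_kh_k}{p_k}\ge\frac{p_k^2+q_k^2}{\Gamma p_k},$$

which gives (3.3).

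For $z^*\in S$, the definition of $T^{\varepsilon_k}$ yields $\langle\hat v^k,z^k-z^*\rangle\ge h_k$. Equivalently, $\langle A_ks^k,z^k-z^*\rangle\le-\|s^k\|_k^2/\tau_k$. Since $2/\tau_k-1\ge\nu$, we obtain (3.2).

Finally, let $w^k=A_k(z^k-x^k)/\gamma_k\in T(x^k)$. We have $\delta^k=c_kM_k(\hat v^k-w^k)+(\hat z^k-x^k)$ and $\langle\hat v^k-w^k,\hat z^k-x^k\rangle\ge-\varepsilon_k$. Hence

$$\|\hat z^k-x^k\|_k^2\le\|\delta^k\|_k^2+2\gamma_k\varepsilon_k\le\sigma_k^2(p_k^2+q_k^2),$$

and (3.4) follows from (3.3). ∎

## 4. Convergence analysis

In this section we assume that the algorithm does not stop. The matrices may be chosen adaptively, since only the sequence actually used enters the proofs. Under (1.4), Lemma 2.2 shows that $\{A_k\}\in\mathcal V$. In particular, $A_k$ tends to some $A\succeq I$, and the norms $\|\cdot\|_k$ are uniformly equivalent to $\|\cdot\|$.

**Proposition 4.1.** *Suppose that $S\ne\emptyset$ and (1.4) holds. Then $\{z^k\}$ is bounded, $\sum_k\|s^k\|^2<\infty$, and $\|z^k-z^*\|_A$ converges for every $z^*\in S$.*

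*Proof.* Write $A_k=C_k+E_k$ with symmetric terms, where $d_k=\|C_{k+1}-C_k\|$ is summable and $e_k=\|E_k\|$ is square summable. By changing finitely many terms of this decomposition, we may assume that $e_k\le\nu/4$ for all $k$. Then $C_k\succeq I/2$.

Fix $z^*\in S$, and set $u^k=z^k-z^*$ and $V_k=\|u^k\|_{C_k}^2$. By (3.2) and Young's inequality,

$$
\begin{aligned}
\|u^{k+1}\|_{C_k}^2-V_k
&=\|u^{k+1}\|_k^2-\|u^k\|_k^2-\langle E_ks^k,2u^k+s^k\rangle\\
&\le-\tfrac{3\nu}{4}\|s^k\|^2+2e_k\|s^k\|\|u^k\|\\
&\le-\tfrac\nu2\|s^k\|^2+\tfrac8\nu e_k^2V_k .
\end{aligned}
$$

Since $C_{k+1}\preceq(1+2d_k)C_k$, it follows that

$$V_{k+1}\le(1+2d_k)(1+8e_k^2/\nu)V_k-\tfrac\nu2\|s^k\|^2.$$

The products $\Pi_k=\prod_{i<k}(1+2d_i)(1+8e_i^2/\nu)$ increase to a finite limit $\Pi$. The nonnegative quantity $V_k/\Pi_k$ decreases at step $k$ by at least $\nu\|s^k\|^2/(2\Pi)$. Thus $V_k$ converges and $\sum_k\|s^k\|^2<\infty$. The remaining claims follow from $C_k\succeq I/2$ and $C_k\to A$. ∎

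**Theorem 4.2.** *Suppose that $S\neq\emptyset$, that (1.4) holds, and that $\sum_k\gamma_k^2=\infty$. (The last condition follows from (1.5).) Then the sequence $\{z^k\}$ generated by Algorithm 3.1 converges to a point of $S$.*

*Proof.* Proposition 4.1 and (3.3) give $\hat z^k-z^k\to0$ and $\sum_k\gamma_k^2\|\hat v^k\|^2<\infty$. Hence there is a subsequence along which $\hat v^k\to0$ and $z^k$ tends to some $\bar z$. Along it, $\hat z^k\to\bar z$, and $\varepsilon_k\to0$ by (3.3).

For $w\in T(y)$, passing to the limit in $\langle\hat v^k-w,\hat z^k-y\rangle\ge-\varepsilon_k$ gives $\langle-w,\bar z-y\rangle\ge0$. By maximality, $\bar z\in S$. The sequence $\|z^k-\bar z\|_A$ therefore converges, and its limit must be zero. ∎

For the rate, we use the same error bound as [10]: for some $L_1,L_2>0$,

$$\operatorname{dist}(z,S)\le L_1\|v\|\qquad\text{whenever } v\in T(z),\ \|v\|\le L_2. \tag{4.1}$$

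The linear rate in [10, Theorem 4.4] is stated under (1.3) together with either a two-sided version of it, or small $\sigma_k$ and large $c_k$. These requirements can be replaced by (1.4) and a lower bound on $\gamma_k$.

**Theorem 4.3.** *Suppose that $S\neq\emptyset$, that (1.4) and (4.1) hold, and that $\inf_k\gamma_k>0$. Then, for any $\bar\sigma,\theta\in(0,1)$, the sequence $\{z^k\}$ converges Q-linearly in the norm $\|\cdot\|_A$ to some $\bar z\in S$. If also $\gamma_k\to\infty$, $\sigma_k\to0$, and $\tau_k\to1$, the convergence is Q-superlinear.*

*Proof.* The limit $\bar z$ exists by Theorem 4.2. By (3.3) and (3.4), $\|z^k-x^k\|=O(\|s^k\|)$. Hence $w^k=A_k(z^k-x^k)/\gamma_k\in T(x^k)$ tends to zero, and (4.1) gives

$$\operatorname{dist}(x^k,S)=O(\|s^k\|/\gamma_k),\qquad \operatorname{dist}(z^k,S)=O(\|s^k\|). \tag{4.2}$$

Apply (3.2) with $z^*$ the point of $S$ nearest to $z^k$ in $\|\cdot\|_k$. This shows that $\|s^k\|=O(\operatorname{dist}(z^k,S))$. Together with (4.2), it also shows that, for large $k$, step $k$ reduces the $\|\cdot\|_k$-distance to $S$ by a fixed factor less than one. As $A_k\to A$, the same is eventually true of the $\|\cdot\|_A$-distance. Summing a geometric series, we obtain

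$$\|z^k-\bar z\|\le\sum_{i\ge k}\|s^i\|=O(\operatorname{dist}(z^k,S))=O(\|s^k\|). \tag{4.3}$$

Now (3.2) with $z^*=\bar z$, and again $A_k\to A$, give the Q-linear rate.

Under the additional assumptions, $|p_k-q_k|\le\|\delta^k\|_k\le\sigma_k(p_k+q_k)$ implies $q_k/p_k\to1$. By (3.5), $a_k/c_k=\gamma_kh_k/p_k^2\to1$. Therefore

$$z^{k+1}-\hat z^k=(1-\tau_ka_k/c_k)\,c_kM_k\hat v^k-\delta^k=o(\|s^k\|).$$

With (3.4) and (4.2), this gives $\operatorname{dist}(z^{k+1},S)=o(\|s^k\|)=o(\|z^k-\bar z\|)$. It remains to apply (4.3) at index $k+1$. ∎

## 5. Necessity of the conditions

We now fix an arbitrary sequence $\{M_k\}\subset\mathcal M^n_{++}$. Let $\mathcal R$ be the class of monotone $C^\infty$ maps that vanish at the origin and have bounded derivatives of each order $m\ge1$. Such maps are Lipschitz and maximal monotone. We shall use the function $\zeta(s)=e^{-1/s}$ for $s>0$, with $\zeta(s)=0$ for $s\le0$.

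### 5.1. Assembling one operator from many

It is easier to make the iterates escape if the operator may be replaced from time to time. We call $\{y^k\}$ a *model* if there are integers $0=k_0<k_1<\cdots$, maps $R_j\in\mathcal R$, and numbers $t_k>0$ such that, for $k_j\le k<k_{j+1}$,

$$y^k=y^{k+1}+t_kM_kR_j(y^{k+1}),\qquad R_i(y^{k+1})=0\quad\text{for all }i<j. \tag{5.1}$$

The indices $k_j\le k<k_{j+1}$ form *block* $j$.

**Lemma 5.1.** *Let $\{y^k\}$ be a model, and let $\underline c_k>0$ be arbitrary. Then there exist $T\in\mathcal R$, parameters $c_k\ge\underline c_k$, and a sequence satisfying (1.2) with $\|z^k-y^k\|\le2^{1-k}$ for all $k$.*

*Proof.* We take $T=\sum_ig_iR_i$ and $c_k=t_k/g_j$ on block $j$. Put $\Lambda_k=\prod_{l<k}(1+c_l\|M_l\|)$. The weights $g_0,g_1,\dots$ are chosen successively, with $g_i>0$ so small that

1. $g_i\sup_z\|D^mR_i(z)\|\le2^{-i-1}$ for $1\le m\le i+1$;
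2. $t_k/g_i\ge\underline c_k$ on block $i$;
3. $g_i\Lambda_kc_k\|M_k\|\|R_i(y^{k+1})\|\le2^{-k-i}$ for all $k<k_i$.

This is possible because the numbers $c_k$ and $\Lambda_k$ in the third requirement depend only on earlier weights.

By the first requirement, $T\in\mathcal R$ and $T$ is 1-Lipschitz. So $\Phi_k=I+c_kM_kT$ has Lipschitz constant at most $1+c_k\|M_k\|$. For $k$ in block $j$, (5.1) and the third requirement give

$$\|\Phi_k(y^{k+1})-y^k\|=\Big\|c_kM_k\sum_{i>j}g_iR_i(y^{k+1})\Big\|\le2^{-k}/\Lambda_k .$$

For $N\ge k$, let $z^{k,N}=\Phi_k\circ\cdots\circ\Phi_{N-1}(y^N)$, with $z^{k,k}=y^k$. Then $\|z^{k,N+1}-z^{k,N}\|\le2^{-N}$. The limits $z^k=\lim_Nz^{k,N}$ satisfy the stated bound. They also satisfy $z^k=\Phi_k(z^{k+1})$, which is (1.2). ∎

It remains to find an unbounded model whenever (1.4) fails. We distinguish two cases.

### 5.2. Unbounded condition numbers

**Proposition 5.2.** *If $\inf_k\lambda_{\min}(\bar M_k)=0$, then there is an unbounded model.*

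*Proof.* Along some infinite index set $\mathcal K$, the matrices $C_k=M_k^{-1}/\|M_k^{-1}\|$ tend to a singular positive semidefinite matrix $C$ of norm one. Take orthonormal vectors $e,u$ with $Ce=e$ and $Cu=0$. After shrinking $\mathcal K$ and possibly replacing $u$ by $-u$, we have $\langle C_ke,u\rangle\le0$ on $\mathcal K$.

Let $p^j=2^{-j}e+ju$. For fixed $j\ge1$ and $k\in\mathcal K$, the vector $C_k(p^{j-1}-p^j)=C_k(2^{-j}e-u)$ has negative inner product with $u$. It tends to $2^{-j}e$ along $\mathcal K$. We can therefore choose $1\le k_1<k_2<\cdots$ in $\mathcal K$ so that $v=M_{k_j}^{-1}(p^{j-1}-p^j)$ satisfies

$$\langle v,u\rangle<0,\qquad\langle v,e\rangle>0,\qquad\langle v,p^j\rangle>0. \tag{5.2}$$

On block 0, take $R_0=0$, $t_k=1$, and $y^0=\dots=y^{k_1}=p^0$. For $j\ge1$, we construct block $j$ so that it leads from $p^{j-1}$ to $p^j$, with a map

$$R_j(z)=\zeta(\langle v^j,z\rangle-\beta_j)\,v^j,\qquad\text{where }\beta_j>0\text{ and }\langle v^j,p^l\rangle<\beta_j\text{ for all }l>j. \tag{5.3}$$

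Any such map is in $\mathcal R$.

Suppose that the earlier blocks have been built. Let $\omega_{k_j}=1$, and let $\omega_k=\omega>0$ on the rest of block $j$. Define

$$v^j=\Big(\sum_{k=k_j}^{k_{j+1}-1}\omega_kM_k\Big)^{-1}(p^{j-1}-p^j),\qquad y^{k+1}=y^k-\omega_kM_kv^j .$$

Then $y^{k_{j+1}}=p^j$. As $\omega\downarrow0$, we have $v^j\to v$ and $y^{k+1}\to p^j$ for every $k$ in the block. By (5.3), the earlier maps vanish near $p^j$. Thus, for small $\omega$, they vanish at all these points $y^{k+1}$, and $v^j$ satisfies (5.2).

By (5.2), $\langle v^j,p^l\rangle$ is strictly decreasing in $l$. Choose $\beta_j$ strictly between $\max\{0,\langle v^j,p^{j+1}\rangle\}$ and $\langle v^j,p^j\rangle$, so that (5.3) holds. Throughout the block,
$$\langle v^j,y^{k+1}\rangle\ge\langle v^j,p^j\rangle>\beta_j.$$
Hence $R_j(y^{k+1})$ is a positive multiple of $v^j$, and (5.1) holds with suitable $t_k>0$. Finally, $\|p^j\|\to\infty$. ∎

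### 5.3. Bounded condition numbers

In this subsection, $\lambda I\preceq\bar M_k\preceq I$ for some $\lambda>0$. We shall use operators that act as a rotation in a plane. The changing metric converts this rotation into a drift out of the plane.

For an $n\times2$ matrix $W$ with orthonormal columns, let

$$G_k=W^\top\bar M_kW,\qquad H_k=\bar M_kWG_k^{-1}. \tag{5.4}$$

Then $\lambda I\preceq G_k\preceq I$, $\|H_k\|\le1/\lambda$, and $W^\top H_k=I$. The following lemma is the only place where $n\ge3$ is needed.

**Lemma 5.3.** *If $n\ge3$ and $\{\bar M_k\}\notin\mathcal V$, then $\{H_k\}\notin\mathcal V$ for some $W$.*

*Proof.* Suppose that $\{H_k\}\in\mathcal V$ for every $W$. Note that $H_kW^\top$ is a projector onto $\bar M_k(\operatorname{range}W)$.

Given a unit vector $a$, choose orthonormal vectors $a,a',a''$. Let $P_k'$ and $P_k''$ be the projectors associated with $W=[a\ a']$ and $W=[a\ a'']$. Their ranges intersect in the line spanned by $\bar M_ka$. Consequently, the linear map

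$$D_k:m\mapsto(m-P_k'm,\ m-P_k''m,\ \langle a,m\rangle)$$

is injective. It sends $m_k(a)=\bar M_ka/\langle\bar M_ka,a\rangle$ to $(0,0,1)$.

We have $\{D_k\}\in\mathcal V$. Its limit is obtained by the same construction from a cluster point of $\{\bar M_k\}$. That cluster point is positive definite, so the limit is injective too. Lemma 2.2, applied to $D\mapsto(D^\top D)^{-1}D^\top$, shows that $\{m_k(a)\}\in\mathcal V$.

Let $Z_k$ be the diagonal part of $\bar M_k$. Taking the coordinate vectors for $a$ shows that $Q_k=\bar M_kZ_k^{-1}$ defines a sequence in $\mathcal V$, and its limit is invertible. For $a=(1,\dots,1)/\sqrt n$, the sequence

$$Q_k^{-1}m_k(a)=Z_ka/\langle\bar M_ka,a\rangle$$

is then in $\mathcal V$, and its limit has positive coordinates. Since $\operatorname{tr}Z_k=1$, dividing this vector by the sum of its coordinates gives the diagonal of $Z_k$. By Lemma 2.2, both $\{Z_k\}$ and $\{\bar M_k\}=\{Q_kZ_k\}$ are in $\mathcal V$, a contradiction. ∎

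We next consider a planar problem. Let $J$ be the rotation through $\pi/2$, let $X_k=G_kJ$, and let $\omega_k=\sqrt{\det G_k}\in[\lambda,1]$. Since $\operatorname{tr}X_k=0$, we have $X_k^2=-\omega_k^2I$. Thus

$$\|X_k\|\le1,\qquad\det(I+tX_k)=1+t^2\omega_k^2,\qquad(I+tX_k)^{-1}=\frac{I-tX_k}{1+t^2\omega_k^2}. \tag{5.5}$$

A *path* starting at time $m$ is a finite sequence $x^m,\dots,x^N$ in $\mathbb R^2$, with $N\ge m$, such that

$$x^k=(I+t_kX_k)x^{k+1},\qquad t_k\ge0\qquad(m\le k<N).$$

Given vectors $b_k\in\mathbb R^2$, the *drift* of the path is $\sum_{k=m}^{N-1}\langle b_k,x^{k+1}-x^k\rangle$. Let $\mathbb D$ be the open unit disk.

**Lemma 5.4.** *Let $\{b_k\}$ be bounded and not in $\mathcal V$. Then, for each $m$, there are paths in $\mathbb D$ that start at time $m$ and have arbitrarily large drift.*

*Proof.* Suppose that, for some $m$, all these drifts are at most $K$. For $k\ge m$ and $x\in\mathbb D$, let $U_k(x)$ be the supremum of the drifts of paths in $\mathbb D$ that start from $x$ at time $k$. Since $t_k=0$ is allowed,

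$$0\le U_{k+1}\le U_k\le K.$$

For fixed $N$ and $t_k,\dots,t_{N-1}$, the starting points of paths in $\mathbb D$ form an open set, and the drift is linear in the starting point. Hence $U_k$ is lower semicontinuous, and in particular measurable. The numbers

$$\Delta_k=\int_{\mathbb D}(U_k-U_{k+1})\,dx\ge0$$

are summable.

Put $F_k(x)=U_k(x)+\langle b_k,x\rangle$. These functions are uniformly bounded on $\mathbb D$. Let $\|x\|\le1/2$ and $0<t\le1/2$. Any path in $\mathbb D$ from $x$ at time $k+1$ can be preceded by the point $x+tX_kx\in\mathbb D$. Therefore $U_k(x+tX_kx)\ge U_{k+1}(x)-t\langle b_k,X_kx\rangle$, that is,

$$F_k(x)-F_k(x+tX_kx)\le U_k(x)-U_{k+1}(x). \tag{5.6}$$

Integrate (5.6) against a smooth function $\rho\ge0$ supported in $\{\|x\|\le1/2\}$. After a linear change of variables, the left-hand side becomes

$$\int_{\mathbb D}F_k(x)\left[\rho(x)-\frac{\rho((I+tX_k)^{-1}x)}{1+t^2\omega_k^2}\right]dx .$$

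By (5.5) and Taylor's formula, the bracket equals $t\langle\nabla\rho(x),X_kx\rangle+O(t^2\|\rho\|_{C^2})$. Hence, with $C$ independent of $k$, $t$, and $\rho$,

$$\int_{\mathbb D}F_k(x)\langle\nabla\rho(x),X_kx\rangle\,dx\le C\|\rho\|_{C^2}\left(\frac{\Delta_k}{t}+t\right). \tag{5.7}$$

We now choose test functions for which the factor multiplying $F_k$ does not depend on $k$. The flow $e^{sX_k}$ preserves the quadratic form $Q_k(x)=\langle G_k^{-1}x,x\rangle$, and

$$\|x\|^2\le Q_k(x)\le\|x\|^2/\lambda,\qquad e^{\pi X_k/\omega_k}=-I.$$

Let $\chi$ be a smooth *odd* function supported in $\{\|x\|\le\sqrt\lambda/4\}$, and set

$$\psi_k(x)=-\frac12\int_0^{\pi/\omega_k}\chi(e^{sX_k}x)\,ds.$$

Differentiation along the flow gives

$$\langle\nabla\psi_k(x),X_kx\rangle=-\tfrac12\big(\chi(-x)-\chi(x)\big)=\chi(x).$$

The function $\psi_k$ is supported in $\{Q_k\le1/16\}$. Its $C^2$ norm is bounded uniformly in $k$, because $\|e^{sX_k}\|\le\lambda^{-1/2}$ and $\omega_k\ge\lambda$.

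Take a smooth $\varphi\ge0$ on $\mathbb R$ that is at least $\sup_k\|\psi_k\|_\infty$ on $[0,1/16]$ and vanishes on $[1/4,\infty)$. Both functions $\rho=\varphi\circ Q_k\pm\psi_k$ are admissible in (5.7), with uniformly bounded $C^2$ norms. They satisfy $\langle\nabla\rho(x),X_kx\rangle=\pm\chi(x)$. For large $k$, take $t=\sqrt{\Delta_k}$, or let $t\downarrow0$ if $\Delta_k=0$. We obtain, with $C'$ independent of $k$,

$$\Big|\int_{\mathbb D}F_k\chi\,dx\Big|\le C'\sqrt{\Delta_k}. \tag{5.8}$$

Finally, for $i=1,2$, let $\chi(x)$ be $x_i$ times a radial bump function, normalized so that $\int x_i\chi\,dx=1$. By symmetry, $\int\langle b_k,x\rangle\chi\,dx=(b_k)_i$. Thus

$$(b_k)_i=-\int_{\mathbb D}U_k\chi\,dx+\int_{\mathbb D}F_k\chi\,dx .$$

The increments of the first term are at most $\|\chi\|_\infty\Delta_k$ in absolute value, so they are summable. The second term is square summable by (5.8). Hence $\{b_k\}\in\mathcal V$, a contradiction. ∎

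The next step lets us prescribe the starting point and keep the rest of the path near the origin.

**Lemma 5.5.** *Let $\{b_k\}$ be as in Lemma 5.4. For any $m$, any $x\ne0$, and any $r>0$, there is a path with $x^m=x$ and drift greater than 1 such that $t_k>0$ and $0<\|x^{k+1}\|<r$ for $m\le k<N$.*

*Proof.* We may assume that $r\le\|x\|$. Let $0\le t\le1$. By (5.5), the map $(I+tX_k)^{-1}$ changes norms by a factor between $1/2$ and $2$. Moreover,
$$\langle(I-tX_k)y,Jy\rangle\le-t\lambda\|y\|^2.$$
So this map turns every $y\ne0$ clockwise through an angle in $[t\lambda/2,\pi)$, which depends continuously on $(t,y)$.

Put $\ell=\lceil4\pi/\lambda\rceil$, and consider $\ell$ consecutive steps with a common parameter $t$. As $t$ runs through $[0,1]$, their total angle varies continuously from $0$ to at least $2\pi$. These steps can therefore turn any nonzero vector into any prescribed direction.

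By Lemma 5.4, there is a path in $\mathbb D$ that starts at time $m+\ell+1$ and has drift $K>0$ as large as we wish. Its initial point $\xi$ is nonzero. Since $(I+tX_m)^{-1}x\to0$ as $t\to\infty$, we can choose $t_m$ so that $\|x^{m+1}\|=2^{-\ell}r\|\xi\|$. Use the next $\ell$ steps to turn this point into the direction of $\xi$. The resulting points have norm at most $r\|\xi\|<r$. The last of them is $s\xi$, with $4^{-\ell}r\le s\le r$.

Continue with the chosen path multiplied by $s$. The total drift is at least

$$4^{-\ell}rK-2(\ell+1)\|x\|\sup_k\|b_k\|,$$

which exceeds 1 for large $K$. No point of the path is zero, since all steps are invertible. By continuity, any vanishing $t_k$ can be replaced by small positive numbers. ∎

**Proposition 5.6.** *If $n\ge3$, $\bar M_k\succeq\lambda I\succ0$ for all $k$, and $\{\bar M_k\}\notin\mathcal V$, then there is an unbounded model.*

*Proof.* Take $W$ from Lemma 5.3. Some row of $H_k$, say row $i_0$, defines a bounded sequence $\{b_k\}\notin\mathcal V$.

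We first modify $J$ so that it vanishes near the origin. Let $f(x)=\int_0^{\|x\|}\zeta(s-1)\,ds$ on $\mathbb R^2$. This smooth convex function vanishes on $\mathbb D$, has a bounded gradient, and has a positive definite Hessian for $\|x\|>1$. Let $\phi$ be smooth, equal to 0 for $\|x\|\le2$ and to 1 for $\|x\|\ge3$. The Jacobian of $\phi(x)Jx$ is skew-symmetric outside the compact annulus $2\le\|x\|\le3$. Hence, for a large constant $K$, the map

$$\Theta(x)=\phi(x)Jx+K\nabla f(x)$$

is monotone. Its rescalings $\Theta_r(x)=r\Theta(x/r)$ belong to $\mathcal R$, vanish for $\|x\|\le r$, and satisfy

$$\sup_x\|\Theta_r(x)-Jx\|=O(r). \tag{5.9}$$

Start with $r_{-1}=1$ and any $y^0$ with $W^\top y^0\ne0$. Suppose that $k_j$, $r_{j-1}$, and $y^{k_j}$ are defined, with $W^\top y^{k_j}\neq0$. Apply Lemma 5.5 with $m=k_j$, $x=W^\top y^{k_j}$, and $r=r_{j-1}$, and set $k_{j+1}=N$. Keeping the initial point and the parameters $t_k$, recompute the path from

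$$x^k=x^{k+1}+t_kG_k\Theta_{r_j}(x^{k+1}).$$

These equations are uniquely solvable by maximal monotonicity. By (5.9), $x^{k+1}=(I+t_kX_k)^{-1}(x^k+O(r_j))$, so the new points tend to the old ones as $r_j\downarrow0$. Fix $r_j\in(0,r_{j-1})$ so small that the drift still exceeds 1 and $0<\|x^{k+1}\|<r_{j-1}$ throughout the block. Define

$$R_j(z)=W\Theta_{r_j}(W^\top z),\qquad y^{k+1}=y^k+H_k(x^{k+1}-x^k).$$

Then $R_j\in\mathcal R$ and $W^\top y^k=x^k$. By (5.4),

$$y^k-y^{k+1}=(t_k/\mu_k)M_kR_j(y^{k+1}).$$

For $i<j$ we have $R_i(y^{k+1})=0$, because $\|x^{k+1}\|<r_i$. Thus $\{y^k\}$ is a model. Over each block, its coordinate $i_0$ increases by the drift, which exceeds 1. ∎

### 5.4. The characterization

**Theorem 5.7.** *Let $n\ge3$ and $\{M_k\}\subset\mathcal M^n_{++}$, and fix $c>0$ and $\bar\sigma,\theta\in(0,1)$. The following statements are equivalent.*

1. *Conditions (1.4) and (1.5) hold.*
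2. *For every maximal monotone $T$ with a zero, every run of Algorithm 3.1 with these matrices stops at a zero of $T$ or converges to one.*
3. *For every $T\in\mathcal R$, all parameters $c_k\ge c$, and every $z^0$, the exact iteration (1.2) converges to a zero of $T$.*

*Moreover, if (1.4) fails, then for any positive numbers $\underline c_k$ there are $T\in\mathcal R$, $c_k\ge\underline c_k$, and $z^0$ for which (1.2) is unbounded.*

*Proof.* Lemma 3.2 and Theorem 4.2 show that statement 1 implies statement 2. Statement 3 is a special case of statement 2.

If (1.4) fails, then Proposition 5.2 or Proposition 5.6 provides an unbounded model. Lemma 5.1 then gives the last assertion. In particular, statement 3 implies (1.4).

Suppose that (1.5) fails. Take any $W$ as in (5.4), $T=WJW^\top$, and $c_k=c$. The vectors $x^k=W^\top z^k$ satisfy $x^{k+1}=(I+c\mu_kG_kJ)^{-1}x^k$. Since $\det G_k\le1$, the linear map $x^0\mapsto x^k$ has determinant at least

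$$\prod_{i=0}^\infty(1+c^2\mu_i^2)^{-1}>0 .$$

Hence $x^k\not\to0$ for some starting point. As $S=\ker W^\top$, statement 3 fails. ∎

Thus, for $n\ge3$, convergence of the metrics to a positive definite limit is not enough, even at the rate $k^{-1/2}$; see Example 2.5. Nor can the upper eigenvalue bound simply be deleted from (1.3), as $M_k=\operatorname{diag}(k+1,1,\dots,1)$ shows.

## 6. Metrics obtained by averaging

A preconditioner is often updated by averaging sampled matrices. We apply the criterion to such an update.

Let $Y_0,Y_1,\dots$ be independent, identically distributed, symmetric positive semidefinite matrices of trace one. Assume that they are not almost surely constant and that $\bar Y=\mathbb EY_0\succ0$. Starting from a fixed $M_0\in\mathcal M^n_{++}$ of trace one, set

$$M_{k+1}=(1-\beta_k)M_k+\beta_kY_k,\qquad\beta_k=(k+2)^{-a},\qquad\tfrac12<a\le1. \tag{6.1}$$

The case $a=1$ is the arithmetic mean. Here $\mu_k=1$, so (1.5) holds.

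**Proposition 6.1.** *The sequence (6.1) almost surely violates (1.3). It almost surely satisfies (1.4) if $a>3/4$, and almost surely violates it if $a\le3/4$.*

*Proof.* We use Frobenius norms. Conditionally on $Y_0,\dots,Y_{k-1}$, the mean of $\|M_{k+1}-M_k\|=\beta_k\|Y_k-M_k\|$ is at least $\beta_k\mathbb E\|Y_0-Y_1\|/2$. These means have an infinite sum. The deviations from them are martingale differences of size $O(\beta_k)$, so their series converges almost surely. Thus $\{M_k\}$ almost surely has infinite variation, and Lemma 2.3 excludes (1.3).

Let $D_k=M_k-\bar Y$ and $\Xi_k=Y_k-\bar Y$. Then

$$\mathbb E\|D_{k+1}\|^2=(1-\beta_k)^2\mathbb E\|D_k\|^2+\beta_k^2\mathbb E\|\Xi_0\|^2.$$

With $\beta_{-1}=1$, we have $(1-\beta_k)\beta_{k-1}\le\beta_k$, and induction gives $\mathbb E\|D_k\|^2=O(\beta_{k-1})$. For $j^2\le k\le(j+1)^2$, the identity $M_k-M_{j^2}=\sum_{i=j^2}^{k-1}\beta_i(\Xi_i-D_i)$ therefore yields

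$$\big(\mathbb E\|M_k-M_{j^2}\|^2\big)^{1/2}=O(j^{1/2-2a}+j^{1-3a})=O(j^{1/2-2a}).$$

Put $B_k=M_{j^2}$ for $j^2\le k<(j+1)^2$. The expectations of the two sums in (1.4) are bounded by multiples of $\sum_{j\ge1}j^{1/2-2a}$ and $\sum_{j\ge1}j^{2-4a}$. Both are finite for $a>3/4$. The limit is then $\bar Y$, because $\mathbb E\|D_k\|^2\to0$. This proves (1.4) in that case.

Now let $a\le3/4$. Fix a matrix entry for which the corresponding entry $\xi_k$ of $\Xi_k$ has positive variance. For this entry of $M_k$, define $h_j$ as in Lemma 2.4, with $I_j=[j^2,j^2+j)$ and $I_j'=[j^2+j,j^2+2j)$.

Conditionally on the samples with index below $j^2$, the variable $h_j$ is a constant plus $\sum_{i\in I_j\cup I_j'}w_i\xi_i$, with deterministic weights $w_i$. If $i$ lies in the first half of $I_j'$, then $\xi_i$ does not affect the mean over $I_j$. It enters each later term of $I_j'$ with a coefficient at least $\beta_i(1-\beta_{j^2})^j$. Since $j\beta_{j^2}\to0$, these weights $w_i$ are bounded below by a positive multiple of $j^{-2a}$ for large $j$. The conditional variance of $h_j$ is then at least a positive multiple of $j^{1-4a}\ge j^{-2}$.

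The $\xi_i$ are bounded, centered, independent, and identically distributed. Hence the conditional fourth moment of $h_j$ is at most a constant times the square of its conditional second moment. By the Paley–Zygmund inequality, there is $\epsilon\in(0,1)$ such that the event $\mathcal E_j=\{|h_j|\ge\epsilon/j\}$ has conditional probability at least $\epsilon$ for all large $j$.

Subtracting conditional means as in the first paragraph shows that $\sum_j\mathbf 1_{\mathcal E_j}/j=\infty$ almost surely. On $\mathcal E_j$ we have $\min\{|h_j|,jh_j^2\}\ge\epsilon^2/j$. By Lemma 2.4, $\{M_k\}\notin\mathcal V$ almost surely. ∎

Consequently, for $a>3/4$, almost every realization of (6.1) makes Algorithm 3.1 converge on all solvable inclusions (1.1). For $1/2<a\le3/4$ and $n\ge3$, almost every realization admits a smooth monotone problem with a solution, and parameters $c_k\ge c$, for which the exact iteration has an unbounded trajectory.
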